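\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}_s}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}

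\title{Newton iteration for the available storage of stochastic passive
systems without regular feasibility or observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ackermann and Reis compute the available storage of a finite-dimensional
linear system with multiplicative noise by deflation and Newton's method. They
assume that the system is observable and that the deflated KYP inequality has a
solution with nonsingular input block. We remove both hypotheses and assume
only that the available storage is finite. After restriction to the observable
part, we update the feedback in Cayley coordinates. Each step is still one
stochastic Lyapunov solve with a low-rank right-hand side, and the iterates
increase to the available-storage matrix without deflation or regularization.
With a safeguard on the step size, the convergence is always R-linear. After
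$O(\min\{n,\log(1/\eta)\}^2\log(1/\eta))$ safeguarded steps, where $n$ is the
state dimension, the error is at most twice the error caused by relaxing the
KYP inequality of the observable part by $\eta I$. The convergence remains
quadratic if the limit has a nonsingular input block and a stabilizing Riccati
feedback. All results concern exact arithmetic.
\end{abstract}

\section{Introduction}

The available storage of a state measures how much energy can be drawn from a
system that starts there. We study its computation for the It\^o system
\begin{equation}
\label{eq:system}
\begin{aligned}
dx(t)&=(Ax(t)+Bu(t))\,dt+\sum_{j=1}^q(A_jx(t)+B_ju(t))\,dW_j(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with $n$ states, $m$ inputs, $m$ outputs, and supply rate $u^\top y$. A finite
available storage has the form $\frac12x^\top X_-x$, where $X_-$ is the smallest
positive semidefinite solution of the Kalman--Yakubovich--Popov (KYP) inequality
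\begin{equation}
\label{eq:passivity-kyp}
\begin{bmatrix}
A^\top X+XA+\sum_jA_j^\top XA_j & XB-C^\top+\sum_jA_j^\top XB_j\\[1mm]
B^\top X-C+\sum_jB_j^\top XA_j & -R_X
\end{bmatrix}\preceq0
\end{equation}
with input block $R_X=D+D^\top-\sum_jB_j^\top XB_j$.

Ackermann and Reis \cite[Theorem~5.1]{AR} compute $X_-$ by deflating the kernel
of $D+D^\top$ and applying Newton's method to the Riccati equation of the
deflated problem. Besides finiteness of the available storage, they need
observability and \emph{regular feasibility}: the deflated inequality must have
a solution whose input block is positive definite. The second hypothesis is the
more serious one. Deflation makes the constant part of the input block
definite, but control-dependent noise can cancel this part. In
Section~\ref{sec:example} we give an observable passive system with two states
and $D+D^\top=1$ for which $R_X=0$ at every solution. Its matrix $X_-$ does not
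solve the Riccati equation, even if the inverse is replaced by the
Moore--Penrose inverse, and the Newton iteration of \cite{AR} can break down at
its first step.

The classical theory of Newton's method for stochastic Riccati equations
\cite{Damm,DH} also rests on a solution of the Riccati inequality with definite
input block, and the recent policy iteration in \cite{CWC} assumes strict
feasibility. Riccati equations with a Moore--Penrose inverse describe the
problems whose optimum is attained \cite{SY}. Semidefinite programming
\cite{ARZ} treats the inequality directly, with all entries of $X$ as unknowns.
For deterministic Riccati equations, linear convergence of Newton's method in
the presence of semisimple imaginary closed-loop eigenvalues is analyzed in
\cite{GL}.

We show that finiteness of the available storage suffices. Observability is
disposed of by a Kalman-type reduction, which is elementary. To dispose of
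regular feasibility, we keep the Lyapunov equation of \cite{AR} and change the
feedback update. Instead of eliminating the directions $(0,u)$ from
\eqref{eq:passivity-kyp}, we eliminate the directions $((sI-A)^{-1}Bu,u)$ for a
fixed $s>0$. The corresponding generalized Schur complement exists at every
matrix below $X_-$. The resulting iteration never breaks down, all its
feedbacks are stabilizing, and it increases to $X_-$.

Our second result is a global rate under the same single hypothesis. Here the
feedbacks may be unbounded and the limiting problem may be singular, so a local
Newton analysis is not available. We measure the residual along a fixed
comparison trajectory. A short Newton step contracts the excess of this
quantity over the loss of the trajectory, by a factor that does not depend on
the coefficients. Taking the short step only when the full step fails a
residual test gives R-linear convergence for every system, and it retains
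quadratic convergence in the situation of \cite[Remark~4.6]{AR}. For the
iteration without this safeguard we prove convergence, but no general linear
rate.

Several tools come from earlier work. Cayley transformations are used for
deterministic Lur'e equations in \cite{PR} and for stochastic Riccati equations
with definite input weight in \cite{GuoLiang}. Reis \cite{Reis} analyzes a
resolvent-normalized Newton--Kleinman iteration in Cayley coordinates for
deterministic infinite-dimensional problems. In these coordinates our full step
is a stochastic version of Hewer's iteration \cite{Hewer}, with the usual rule
of policy iteration that ties are resolved in favor of the old policy.
Generalized inverses in discrete-time stochastic Riccati equations appear in
\cite{FH}. Step sizes for the Riccati--Newton method are studied in \cite{BB},
and our safeguard is in the spirit of the watchdog technique \cite{CPLP}. The
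gain estimate behind the rate adapts the balanced truncation bound of
\cite[Theorem~II.4]{BDR} and the dyadic decomposition of Rademacher and Menshov.

Section~\ref{sec:preliminaries} collects the results we take from \cite{AR}.
Section~\ref{sec:cayley} introduces the observable part and the Cayley
coordinates. Convergence and the rate are proved in Section~\ref{sec:newton},
and Section~\ref{sec:algorithm} states the algorithm and the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:lowrank} gives the low-rank form of a
step, and Section~\ref{sec:example} contains the example.

\section{Available storage and KYP inequalities}
\label{sec:preliminaries}

The Brownian motion $W=(W_1,\ldots,W_q)$ carries its augmented natural
filtration. An input is admissible if it is progressively measurable and
$\mathbb E\int_0^t\|u(r)\|^2\,dr<\infty$ for all $t\ge0$.

\paragraph{Notation.}
The symbol $\preceq$ is the Loewner order, $M^\dagger$ is the Moore--Penrose
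inverse, and $\|\cdot\|$ is the Euclidean or spectral norm. For a symmetric
matrix $M$ and a vector or matrix $V$ we write $M[V]=V^\top MV$. If $V$ is the
vector obtained by stacking $x$ and $u$, we write $M[x,u]$. For
$\Phi\in\R^{m\times n}$ we set $V_\Phi=[I\ \ \Phi^\top]^\top$, so that
$\im V_\Phi$ is the graph of $\Phi$.

\begin{definition}
The system \eqref{eq:system} is \emph{observable} if, for $u=0$, the identity
$Cx(t)=0$ a.s.\ for all $t\ge0$ forces the initial state $x(0)\in\R^n$ to
vanish. A feedback $\Phi\in\R^{m\times n}$ is \emph{stabilizing} if
\eqref{eq:system} with $u=\Phi x$ is exponentially mean-square stable.
\end{definition}

\subsection{Available storage}

The available storage is
\[
H_{\rm a}(x_0)=\sup_{t>0}\ \sup_{u\text{ admissible}}
\mathbb E\Bigl[-\int_0^tu(r)^\top y(r)\,dr\Bigr],\qquad x(0)=x_0.
\]
We use the following facts from \cite[Propositions~2.5 and~3.1]{AR}. The
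statements about $X_-$ are attributed there to Ackermann, Kruse, and Tappe.

\begin{proposition}
\label{prop:storage}
If $H_{\rm a}$ is finite on $\R^n$, then \eqref{eq:passivity-kyp} has a smallest
positive semidefinite solution $X_-$, and $H_{\rm a}(x)=\frac12X_-[x]$. If the
system is also observable, then $X_-\succ0$, and for every $K\succ0$ the
feedback $-(I+KD)^{-1}KC$ is well defined and stabilizing.
\end{proposition}

\subsection{General KYP form}

Let $Q=Q^\top\in\R^{n\times n}$, $S\in\R^{n\times m}$, and
$R=R^\top\in\R^{m\times m}$. For symmetric $X$, define the symmetric matrix
$\cN(X)$ by
\[
\cN(X)[x,u]=2x^\top X(Ax+Bu)+\sum_{j=1}^qX[A_jx+B_ju],
\]
and consider the inequality
\begin{equation}
\label{eq:kyp}
\cM(X):=\begin{bmatrix}Q&S\\S^\top&-R\end{bmatrix}+\cN(X)
=:\begin{bmatrix}\mathcal H(X)&\mathcal G(X)\\
\mathcal G(X)^\top&-R_X\end{bmatrix}\preceq0.
\end{equation}
A \emph{solution} is any symmetric $X$ that satisfies \eqref{eq:kyp}. The choice
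$(Q,S,R)=(0,-C^\top,D+D^\top)$ gives \eqref{eq:passivity-kyp}. Regular
feasibility \cite[Assumption~4.1]{AR} means that $R_X\succ0$ for some solution.

Set $\mathcal L_\Phi(X)=\cN(X)[V_\Phi]$ and $Q_\Phi=\cM(0)[V_\Phi]$. A feedback
$\Phi$ is stabilizing if and only if $\mathcal L_\Phi(P)\prec0$ for some
$P\succ0$. In that case $\mathcal L_\Phi$ is invertible, and
$\mathcal L_\Phi(Y)\preceq0$ implies $Y\succeq0$ \cite[Theorem~3.6.1]{Damm}. We
then denote by $X_\Phi$ the solution of the stochastic Lyapunov equation
\begin{equation}
\label{eq:lyapunov}
\mathcal L_\Phi(X_\Phi)+Q_\Phi=0,
\qquad\text{that is,}\qquad \cM(X_\Phi)[V_\Phi]=0.
\end{equation}
Since $\mathcal L_\Phi(\widehat X-X_\Phi)=\cM(\widehat X)[V_\Phi]$, we have
\begin{equation}
\label{eq:comparison}
X_\Phi\preceq\widehat X\qquad\text{for every solution }\widehat X.
\end{equation}

Deflation is optional in our method. What we use about it is contained in
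\cite[Theorems~3.5 and~3.9 and Section~3.3]{AR}.

\begin{proposition}
\label{prop:deflation}
Suppose that \eqref{eq:kyp} has a smallest positive semidefinite solution
$X_-\succ0$, that a stabilizing feedback is given, and that $R$ is singular. A
deflation step produces a problem of the form \eqref{eq:kyp} with dimensions
$n^+\le n$ and $n^++m^+<n+m$, a stabilizing feedback for it, and matrices
$X_{\rm p}\succeq0$ and $V$ with $V^\top V=I$. The new problem has a smallest
positive semidefinite solution $X_-^+\succ0$, and
$X_-=X_{\rm p}+VX_-^+V^\top$.
\end{proposition}

\section{Observable part and Cayley coordinates}
\label{sec:cayley}

\subsection{Restriction to the observable part}

Let $\mathcal O$ be the smallest subspace of $\R^n$ that contains $\im C^\top$
and is invariant under $A^\top,A_1^\top,\ldots,A_q^\top$. It is reached from
$\im C^\top$ after at most $n$ rounds of multiplication by these matrices. Let
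the columns of $V_{\rm o}$ be an orthonormal basis of $\mathcal O$. The
\emph{observable part} of \eqref{eq:system} is the system with coefficients
\[
V_{\rm o}^\top AV_{\rm o},\quad V_{\rm o}^\top B,\quad
V_{\rm o}^\top A_jV_{\rm o},\quad V_{\rm o}^\top B_j,\quad CV_{\rm o},\quad D.
\]

\begin{proposition}
\label{prop:observable}
The observable part is observable, and its available storage
$H_{\rm a}^{\rm o}$ satisfies $H_{\rm a}(x)=H_{\rm a}^{\rm o}(V_{\rm o}^\top x)$
for all $x\in\R^n$.
\end{proposition}

\begin{proof}
By the definition of $\mathcal O$ we have $C=CV_{\rm o}V_{\rm o}^\top$ and
$V_{\rm o}^\top A=V_{\rm o}^\top AV_{\rm o}V_{\rm o}^\top$, and likewise for
each $A_j$. Thus, for every input, $V_{\rm o}^\top x(t)$ is a state trajectory of
the observable part with the same output. This proves the identity for
$H_{\rm a}$.

Let $u=0$ and suppose that the initial state $\zeta$ of the observable part
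produces zero output. Then the solution of \eqref{eq:system} with
$x(0)=V_{\rm o}\zeta$ has zero output. The vectors $c$ with $c^\top x(t)=0$
a.s.\ for all $t$ form a subspace containing $\im C^\top$. For such $c$, both
the drift and the martingale part of $c^\top x$ vanish. By continuity of paths,
$c^\top Ax(t)=c^\top A_jx(t)=0$ a.s.\ for all $t$. The subspace therefore
contains $\mathcal O$, and $\zeta=V_{\rm o}^\top x(0)=0$.
\end{proof}

\subsection{Cayley coordinates}

Until the end of Section~\ref{sec:newton} we work with the general inequality
\eqref{eq:kyp}, with $n\ge1$, under the following assumption.

\begin{assumption}
\label{ass:standing}
The inequality \eqref{eq:kyp} has a solution, and a stabilizing feedback
$\Phi_0$ is given.
\end{assumption}

Fix a number $s>0$ that is not an eigenvalue of $A$, and set
\[
\Xi=(sI-A)^{-1}B,\qquad
T=\begin{bmatrix}\sqrt{2s}\,(sI-A)^{-1}&\Xi\\0&I\end{bmatrix}.
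\]
The matrix $T$ maps $(z,u)$ to $(x,u)$, where
\begin{equation}
\label{eq:z}
z=(sx-Ax-Bu)/\sqrt{2s}.
\end{equation}
Define
\[
[\sA_0\ \ \sB_0]=\tfrac1{\sqrt{2s}}[sI+A\ \ B]\,T,\qquad
[\sA_j\ \ \sB_j]=[A_j\ \ B_j]\,T\quad(1\le j\le q),
\]
and
\[
\sN(X)=\cN(X)[T],\qquad
\sM(X)=\cM(X)[T]=:\begin{bmatrix}\sH_X&\sG_X\\\sG_X^\top&-\sR_X\end{bmatrix}.
\]
The identity $4s\,x^\top Ya=Y[sx+a]-Y[sx-a]$, applied with $a=Ax+Bu$, gives
\begin{equation}
\label{eq:stein-form}
\sN(Y)[z,u]=\sum_{j=0}^qY[\sA_jz+\sB_ju]-Y[z].
\end{equation}
From now on, sums over $j$ run from $0$ to $q$.

We call $\Psi\in\R^{m\times n}$ a \emph{stabilizing Cayley feedback} if
$\sN(P)[V_\Psi]\prec0$ for some $P\succ0$. With $N_j=\sA_j+\sB_j\Psi$, the
order-preserving map $\mathcal S_\Psi(Y)=\sum_jN_j^\top YN_j$ then satisfies
$\mathcal S_\Psi(P)\prec P$, so its powers decay geometrically. Consequently,
\begin{equation}
\label{eq:neumann}
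\sN(Y)[V_\Psi]=-F
\quad\Longleftrightarrow\quad Y=F+\mathcal S_\Psi(Y)
\quad\Longleftrightarrow\quad Y=\sum_{i\ge0}\mathcal S_\Psi^i(F).
\end{equation}

\begin{lemma}
\label{lem:feedbacks}
The relation $\im V_\Phi=\im TV_\Psi$ is a bijection between the stabilizing
feedbacks $\Phi$ and the stabilizing Cayley feedbacks $\Psi$. For corresponding
feedbacks, $\sM(X_\Phi)[V_\Psi]=0$.
\end{lemma}

\begin{proof}
Let $P\succ0$, and let $\mathcal V\subset\R^{n+m}$ be an $n$-dimensional subspace
on which $\cN(P)$ is negative definite. For all $u$ we have $\cN(P)[0,u]\ge0$
and, by \eqref{eq:stein-form}, $\sN(P)[0,u]\ge0$. Hence neither $\mathcal V$ nor
$T^{-1}\mathcal V$ contains a nonzero vector $(0,u)$, and both are graphs. Thus
both kinds of stabilizing feedbacks parametrize the same set of subspaces
$\mathcal V$. The last assertion restates \eqref{eq:lyapunov}.
\end{proof}

\subsection{Riccati reduction below a solution}

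Define the Cayley--Riccati residual
\[
\cR(X)=\sH_X+\sG_X\sR_X^\dagger\sG_X^\top.
\]
The next lemma takes the place of regular feasibility. The analogous range
inclusion in the original coordinates is false; see Section~\ref{sec:example}.

\begin{lemma}
\label{lem:schur}
Let $\widehat X$ be a solution, let $X\preceq\widehat X$, and put
$E=\widehat X-X$. Then
\[
\sR_X\succeq\sum_j\sB_j^\top E\sB_j\succeq0,\qquad
\im\sG_X^\top\subset\im\sR_X,\qquad \cR(X)\preceq E.
\]
For every $\Psi$ with $\sR_X\Psi=\sG_X^\top$,
\begin{equation}
\label{eq:square}
\sM(X)[z,u]=\cR(X)[z]-\sR_X[u-\Psi z].
\end{equation}
In particular, $\cR(X)[z]=\max_u\sM(X)[z,u]$.
\end{lemma}

\begin{proof}
Since $\sM(X)=\sM(\widehat X)-\sN(E)$, formula \eqref{eq:stein-form} yields
\[
\begin{bmatrix}E-\sH_X&-\sG_X\\-\sG_X^\top&\sR_X\end{bmatrix}
=-\sM(\widehat X)+\sum_j[\sA_j\ \ \sB_j]^\top E\,[\sA_j\ \ \sB_j]\succeq0.
\]
The lower-right block gives the first inequality. Positive semidefiniteness of
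the block matrix gives the range inclusion and shows that its generalized Schur
complement $E-\cR(X)$ is positive semidefinite. Finally,
$\Psi^\top\sR_X\Psi=\sG_X\sR_X^\dagger\sG_X^\top$, and \eqref{eq:square} follows
by expansion.
\end{proof}

\section{Newton iteration in Cayley coordinates}
\label{sec:newton}

\subsection{Monotone convergence}

In what follows, $\Phi_k$ and $\Psi_k$ correspond to each other as in
Lemma~\ref{lem:feedbacks}. Starting from $X_0=X_{\Phi_0}$, and with step sizes
$t_k\in(0,1]$, we set
\begin{equation}
\label{eq:iteration}
\begin{aligned}
\Psi_{k+1}&=\Psi_k+\sR_{X_k}^\dagger\bigl(\sG_{X_k}^\top-\sR_{X_k}\Psi_k\bigr),\\
X_{k+1}&=X_k+t_k\Delta_k,\qquad \Delta_k=X_{\Phi_{k+1}}-X_k.
\end{aligned}
\end{equation}
The component of the feedback in $\ker\sR_{X_k}$ is left unchanged, which is
what preserves stability. If $\sR_{X_k}\succ0$, then $\Delta_k$ is the Newton
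correction for $\cR(X)=0$. We abbreviate $F_k=\cR(X_k)$.

\begin{theorem}
\label{thm:convergence}
Under Assumption~\ref{ass:standing}, the inequality \eqref{eq:kyp} has a
smallest solution $X_*$, and $\rank\cM(X_*)\le m$. For any step sizes
$t_k\in(0,1]$, the iteration \eqref{eq:iteration} is well defined, every
$\Phi_k$ is stabilizing, and
\[
0\preceq F_k\preceq\Delta_k,\qquad
X_k\preceq X_{k+1}\preceq X_{\Phi_{k+1}}\preceq X_*.
\]
If $\sum_kt_k=\infty$, in particular if $t_k=1$ for all $k$, then $X_k\to X_*$.
\end{theorem}

\begin{proof}
Let $\widehat X$ be any solution. We prove by induction that
\begin{equation}
\label{eq:induction}
\Psi_k\text{ is stabilizing},\qquad X_k\preceq\widehat X,\qquad
\sM(X_k)[V_{\Psi_k}]\succeq0.
\end{equation}
For $k=0$ this follows from \eqref{eq:comparison} and
Lemma~\ref{lem:feedbacks}. Assume \eqref{eq:induction}. The range inclusion in
Lemma~\ref{lem:schur} gives $\sR_{X_k}\Psi_{k+1}=\sG_{X_k}^\top$. By
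\eqref{eq:square},
\[
F_k=\sM(X_k)[V_{\Psi_{k+1}}]
=\sM(X_k)[V_{\Psi_k}]+\sR_{X_k}[\Psi_{k+1}-\Psi_k]
\succeq\sR_{X_k}[\Psi_{k+1}-\Psi_k]\succeq0.
\]
The columns of $\Psi_{k+1}-\Psi_k$ lie in $\im\sR_{X_k}$, so the two feedbacks
agree on $\ker F_k$.

We transfer stability by the argument of \cite[Lemma~4.3]{AR}. Choose $P\succ0$
with $\sN(P)[V_{\Psi_k}]\prec0$. Then $\sN(P)[V_{\Psi_{k+1}}]$ is negative
definite on $\ker F_k$. By Finsler's lemma there is $\lambda>0$ with
$\sN(P)[V_{\Psi_{k+1}}]-\lambda F_k\prec0$. Moreover,
\[
\sN(\widehat X-X_k)[V_{\Psi_{k+1}}]
=\sM(\widehat X)[V_{\Psi_{k+1}}]-F_k\preceq-F_k.
\]
Hence the matrix $P+\lambda(\widehat X-X_k)\succ0$ certifies that $\Psi_{k+1}$ is
stabilizing.

Now $\sN(\Delta_k)[V_{\Psi_{k+1}}]=-F_k$, and \eqref{eq:neumann} gives
\begin{equation}
\label{eq:delta}
\Delta_k=F_k+\mathcal S_{\Psi_{k+1}}(\Delta_k)\succeq F_k.
\end{equation}
Together with \eqref{eq:comparison}, this yields
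$X_k\preceq X_{k+1}\preceq X_{\Phi_{k+1}}\preceq\widehat X$. Since $\sM$ is
affine, $\sM(X_{k+1})[V_{\Psi_{k+1}}]=(1-t_k)F_k\succeq0$. The induction is
complete.

The sequence $(X_k)$ increases to a limit $X_\infty$ that lies below every
solution. Suppose that $\sum_kt_k=\infty$. By \eqref{eq:delta},
$\sum_kt_kF_k\preceq X_\infty-X_0$, so $F_k\to0$ along a subsequence. By
\eqref{eq:square}, $\sM(X_k)\preceq\diag(F_k,0)$. Hence $X_\infty$ is a
solution, and it is the smallest one.

For the rank bound, note that also $X_{\Phi_k}\to X_*$. Let the columns of $O_k$
be an orthonormal basis of $\im V_{\Phi_k}$, and let $O$ be an accumulation
point of $(O_k)$. From $\cM(X_{\Phi_k})[O_k]=0$ we get $\cM(X_*)[O]=0$. As
$\cM(X_*)\preceq0$, its kernel contains the $n$-dimensional space $\im O$.
\end{proof}

\subsection{A gain estimate}

Let $\omega$ range over the finite words in the alphabet $\{0,\ldots,q\}$. The
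length $|\omega|$ is called the level of $\omega$, and $\emptyset$ is the empty
word. For a family of vectors $z=(z_\omega)$ and $Y\succeq0$, put
\[
\|z\|_Y^2=\sum_\omega Y[z_\omega].
\]

\begin{lemma}
\label{lem:gain}
Let $N_0,\ldots,N_q\in\R^{n\times n}$, $0\preceq P\preceq E$, $\Theta\succeq0$,
and $\sR\succeq0$. Suppose that, for all $a\in\R^n$ and $b\in\R^m$,
\begin{align}
\sum_jE[N_ja+\sB_jb]&\le E[a]+\sR[b],\label{eq:reach}\\
\sum_jP[N_ja]+\Theta[a]&\le P[a].\label{eq:observe}
\end{align}
Let $z$ and $v$ be square-summable families with
$z_{\omega j}=N_jz_\omega+\sB_jv_\omega$. Then, for every integer $\ell\ge1$,
\[
\|z\|_\Theta^2\le\bigl(\min\{2n,\ell\}^2+1\bigr)
\bigl(\|v\|_{\sR}^2+E[z_\emptyset]+2^{-\ell}\|z\|_E^2\bigr).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to show that
\begin{align}
\|z\|_\Theta&\le2n\|v\|_{\sR}+E[z_\emptyset]^{1/2},\label{eq:gain-n}\\
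\|z\|_\Theta&\le\ell\|v\|_{\sR}
+\bigl(E[z_\emptyset]+2^{-\ell}\|z\|_E^2\bigr)^{1/2}.\label{eq:gain-l}
\end{align}
Summing \eqref{eq:observe} over all words and using $P\preceq E$ gives
\begin{equation}
\label{eq:free}
\|h\|_\Theta^2\le E[h_\emptyset]
\qquad\text{whenever } h_{\omega j}=N_jh_\omega\text{ for all }\omega,j.
\end{equation}

To prove \eqref{eq:gain-n}, choose a basis of $\R^n$ in which the semidefinite
forms $P$ and $E$ are both diagonal. Write $P_{rr}=\sigma_rE_{rr}$ with
$\sigma_r\in[0,1]$. Let $\Pi_r$ be the projection onto the first $r$
coordinates, and define, for $0\le r\le n$,
\[
y^r_\emptyset=0,\qquad y^r_{\omega j}=\Pi_r(N_jy^r_\omega+\sB_jv_\omega).
\]
For $r\ge1$ set $f_r(a,a')=P[a-a']+\sigma_rE[a+a']$. The $r$th coordinate
contributes $2P_{rr}(a_r^2+(a'_r)^2)$ to $f_r$, and every other coordinate
contributes a nonnegative amount. Therefore
$f_r(\Pi_ra,\Pi_{r-1}a')\le f_r(a,a')$. Applying \eqref{eq:observe} to the
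difference of $y^r_\omega$ and $y^{r-1}_\omega$, and \eqref{eq:reach} to their
sum with $b=2v_\omega$, we obtain
\[
\sum_jf_r(y^r_{\omega j},y^{r-1}_{\omega j})
\le f_r(y^r_\omega,y^{r-1}_\omega)-\Theta[y^r_\omega-y^{r-1}_\omega]
+4\sR[v_\omega].
\]
Summation over $\omega$ gives $\|y^r-y^{r-1}\|_\Theta\le2\|v\|_{\sR}$. Since
$y^0=0$ and \eqref{eq:free} applies to $z-y^n$, the triangle inequality proves
\eqref{eq:gain-n}.

To prove \eqref{eq:gain-l}, choose an integer $p$ such that
\[
\sum_{|\omega|\equiv p\ (\mathrm{mod}\ 2^\ell)}E[z_\omega]
\le2^{-\ell}\|z\|_E^2.
\]
For $0\le r\le\ell$, let $J_r$ consist of the level $0$ and all levels congruent
to $p$ modulo $2^r$. Let $z^r$ obey the same recursion as $z$, except that
$z^r_\omega$ is reset to $0$ whenever $|\omega|\in J_r$. Then $z^0=0$. The
difference $z-z^\ell$ equals $z$ on the levels in $J_\ell$ and obeys the
homogeneous recursion until the next such level. Applying \eqref{eq:free} from
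each word on these levels gives
\[
\|z-z^\ell\|_\Theta^2\le E[z_\emptyset]+2^{-\ell}\|z\|_E^2.
\]
Since $J_{r+1}\subset J_r$, the same argument gives
\[
\|z^{r+1}-z^r\|_\Theta^2
\le\sum_{L\in J_r\setminus J_{r+1}}\ \sum_{|\omega|=L}E[z^{r+1}_\omega].
\]
For $L\in J_r\setminus J_{r+1}$, the family $z^{r+1}$ vanishes on the level
$\max\{0,L-2^r\}$. By \eqref{eq:reach}, the inner sum is at most the sum of
$\sR[v_\omega]$ over $L-2^r\le|\omega|<L$. These ranges are disjoint, so
$\|z^{r+1}-z^r\|_\Theta\le\|v\|_{\sR}$. The triangle inequality proves
\eqref{eq:gain-l}.
\end{proof}

The second-order term of a damped Newton step fits this lemma, with the current
error in the role of $E$.

\begin{lemma}
\label{lem:step}
In the iteration \eqref{eq:iteration}, fix $k$ and put $E=X_*-X_k$,
$\sR=\sR_{X_k}$, and $N_j=\sA_j+\sB_j\Psi_{k+1}$. There are $\Theta\succeq0$ and
$0\preceq P\preceq E$ such that \eqref{eq:reach} and \eqref{eq:observe} hold and
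\begin{equation}
\label{eq:damped}
\cR(X_k+t\Delta_k)\preceq(1-t)F_k+\frac{t^2}{1-t}\,\Theta,
\qquad 0<t<1.
\end{equation}
\end{lemma}

\begin{proof}
Write $F=F_k$, $\Delta=\Delta_k$, and $\Psi=\Psi_{k+1}$. Evaluate
$\sN(E)=\sM(X_*)-\sM(X_k)\preceq-\sM(X_k)$ at $(a,\Psi a+b)$. By
\eqref{eq:stein-form} and \eqref{eq:square},
\begin{equation}
\label{eq:dissipation}
\sum_jE[N_ja+\sB_jb]+F[a]\le E[a]+\sR[b],
\end{equation}
which implies \eqref{eq:reach}. Define
\[
G=\sum_j\sB_j^\top\Delta N_j,\qquad \Theta=G^\top\sR^\dagger G.
\]
Since $0\preceq\Delta\preceq E$, Lemma~\ref{lem:schur} gives
$\sum_j\sB_j^\top\Delta\sB_j\preceq\sR$. In particular, $\sR b=0$ implies
$\Delta\sB_jb=0$ for all $j$, so $\im G\subset\im\sR$. By
\eqref{eq:stein-form}, \eqref{eq:square}, and \eqref{eq:delta},
\begin{align*}
\sM(X_k+t\Delta)[a,\Psi a+b]
&=(1-t)F[a]+2t\,b^\top Ga-\sR[b]+t\sum_j\Delta[\sB_jb]\\
&\le(1-t)F[a]+2t\,b^\top Ga-(1-t)\sR[b].
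\end{align*}
Maximizing over $b$ proves \eqref{eq:damped}.

Let $P=\sum_{i\ge0}\mathcal S_\Psi^i(\Theta)$. Then \eqref{eq:observe} holds with
equality, and it remains to show that $P\preceq E$. For $a\in\R^n$ define
\[
h_\emptyset=a,\quad h_{\omega j}=N_jh_\omega,\qquad
v_\omega=\sR^\dagger Gh_\omega,\qquad
y_\emptyset=0,\quad y_{\omega j}=N_jy_\omega+\sB_jv_\omega.
\]
Then $\|v\|_{\sR}^2=\|h\|_\Theta^2=P[a]$ and $\|h\|_F^2=\Delta[a]$. By
\eqref{eq:dissipation}, both $\|y\|_F^2$ and each level sum
$\sum_{|\omega|=L}E[y_\omega]$ are at most $P[a]$. By \eqref{eq:delta},
\[
\sum_jh_{\omega j}^\top\Delta y_{\omega j}-h_\omega^\top\Delta y_\omega
=\Theta[h_\omega]-h_\omega^\top Fy_\omega.
\]
Sum this over $|\omega|<L$. The left side becomes
$\sum_{|\omega|=L}h_\omega^\top\Delta y_\omega$, whose square is at most
$\mathcal S_\Psi^L(\Delta)[a]\,P[a]$ and thus tends to zero. Hence
\[
P[a]=\sum_\omega h_\omega^\top Fy_\omega\le\|h\|_F\|y\|_F
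\le\Delta[a]^{1/2}P[a]^{1/2}.
\]
Therefore $P\preceq\Delta\preceq E$.
\end{proof}

\subsection{Safeguarded step sizes and the rate of convergence}

Define sequences that depend only on $n$ by $\varepsilon_0=1$ and
\begin{equation}
\label{eq:schedule}
\ell_k=\lceil\log_2(2/\varepsilon_k)\rceil,\qquad
\tau_k=\frac1{2\min\{2n,\ell_k\}^2+3},\qquad
\varepsilon_{k+1}=\Bigl(1-\frac{\tau_k}4\Bigr)\varepsilon_k.
\end{equation}
Fix any $\gamma>0$. The \emph{safeguarded step size} is
\begin{equation}
\label{eq:safeguard}
t_k=\begin{cases}
1,&\text{if }\|\cR(X_{\Phi_{k+1}})\|\le\gamma\varepsilon_{k+1},\\
\tau_k,&\text{otherwise}.
\end{cases}
\end{equation}
Both cases use the same Lyapunov solve.

For $\eta>0$, the relaxed inequality $\cM(X)\preceq\eta I$ is \eqref{eq:kyp} with
$Q-\eta I$ and $R+\eta I$ in place of $Q$ and $R$. By
Theorem~\ref{thm:convergence} it has a smallest solution $X^\eta\preceq X_*$.
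This matrix serves only to express the error; the iteration never computes it.

We also use Sturm's error bound \cite{Sturm} in the following form. Let
$\mathcal E$ be an affine space of symmetric $N\times N$ matrices that contains
a positive semidefinite matrix, and let $(Z_\eta)_{0<\eta\le1}$ be a bounded
family in $\mathcal E$ with $Z_\eta\succeq-\eta I$. Then the distance from
$Z_\eta$ to the positive semidefinite matrices in $\mathcal E$ is
$O(\eta^{2^{-N}})$.

\begin{theorem}
\label{thm:rate}
Let Assumption~\ref{ass:standing} hold, and use the step sizes
\eqref{eq:safeguard}. Put
\[
\beta=\max\{\gamma,\|X_*-X_0\|\},\qquad
\eta_k=\frac{\beta}{4s}\,\bigl\|[sI-A\ \ {-B}]\bigr\|^2\,\varepsilon_k.
\]
Then, for all $k\ge0$,
\begin{equation}
\label{eq:rate}
0\preceq X_*-X_k\preceq2\,(X_*-X^{\eta_k}),\qquad
\varepsilon_k\le\min\bigl\{e^{-k/(44n^2)},\ e^{1-(k/15)^{1/3}}\bigr\}.
\end{equation}
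Moreover, $\|X_*-X_k\|=O(\theta^k)$ with
$\theta=\exp\bigl(-2^{-(2n+m)}/(44n^2)\bigr)<1$.
\end{theorem}

\begin{proof}
Write $E_k=X_*-X_k$. Fix a stabilizing feedback $\Phi$ with Cayley feedback
$\Psi$, and a vector $a\in\R^n$. The comparison trajectory
\[
z_\emptyset=a,\qquad u_\omega=\Psi z_\omega,\qquad
z_{\omega j}=\sA_jz_\omega+\sB_ju_\omega
\]
is square-summable and does not depend on $k$. By \eqref{eq:stein-form},
\begin{equation}
\label{eq:telescope}
\sum_\omega\sN(Y)[z_\omega,u_\omega]=-Y[a]
\qquad\text{for every symmetric }Y.
\end{equation}
Put
\[
w=-\sum_\omega\sM(X_*)[z_\omega,u_\omega]=(X_*-X_\Phi)[a]\ge0,\qquad
d_k=\|z\|_{F_k}^2,\qquad v^k_\omega=u_\omega-\Psi_{k+1}z_\omega.
\]
The second expression for $w$ is \eqref{eq:telescope} with $Y=X_*-X_\Phi$.
Taking $Y=E_k$ instead and using \eqref{eq:square}, we find
\begin{equation}
\label{eq:energy}
E_k[a]+\|v^k\|_{\sR_{X_k}}^2=d_k+w.
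\end{equation}

We claim that
\begin{equation}
\label{eq:invariant}
d_k\le w+\beta\varepsilon_k\|z\|_I^2\qquad\text{for all }k.
\end{equation}
For $k=0$ this follows from $F_0\preceq E_0$. If $t_k=1$, then
$\|F_{k+1}\|\le\gamma\varepsilon_{k+1}$, which gives the claim for $k+1$. Let
$t_k=\tau_k$, and assume the claim for $k$. Apply Lemmas~\ref{lem:gain}
and~\ref{lem:step} to $z$ and $v^k$ with $\ell=\ell_k$. By \eqref{eq:schedule}
and $E_k\preceq E_0\preceq\beta I$,
\[
\frac{\tau_k^2}{1-\tau_k}\bigl(\min\{2n,\ell_k\}^2+1\bigr)=\frac{\tau_k}2,
\qquad
2^{-\ell_k}\|z\|_{E_k}^2\le\frac{\beta\varepsilon_k}2\|z\|_I^2.
\]
With \eqref{eq:energy}, we obtain
\begin{align*}
d_{k+1}&\le(1-\tau_k)d_k
+\frac{\tau_k}2\Bigl(d_k+w+\frac{\beta\varepsilon_k}2\|z\|_I^2\Bigr)\\
&\le w+\Bigl(1-\frac{\tau_k}2+\frac{\tau_k}4\Bigr)\beta\varepsilon_k\|z\|_I^2
=w+\beta\varepsilon_{k+1}\|z\|_I^2.
\end{align*}
This proves \eqref{eq:invariant}. Combining it with \eqref{eq:energy} gives
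\begin{equation}
\label{eq:oracle}
E_k[a]\le2(X_*-X_\Phi)[a]+\beta\varepsilon_k\|z\|_I^2.
\end{equation}

Let $\xi_\omega$ be the image of $(z_\omega,u_\omega)$ under $T$. By
\eqref{eq:z}, $\beta\varepsilon_k\|z\|_I^2\le2\eta_k\sum_\omega\|\xi_\omega\|^2$.
Let $X_\Phi^\eta$ solve the Lyapunov equation \eqref{eq:lyapunov} of the relaxed
problem. Then \eqref{eq:telescope} with $Y=X_*-X_\Phi^\eta$ reads
\[
(X_*-X_\Phi^\eta)[a]=w+\eta\sum_\omega\|\xi_\omega\|^2.
\]
Thus \eqref{eq:oracle} implies $E_k\preceq2(X_*-X_\Phi^{\eta_k})$ for every
stabilizing $\Phi$. By Theorem~\ref{thm:convergence} for the relaxed problem,
$X^{\eta_k}$ is a limit of such matrices $X_\Phi^{\eta_k}$. This proves the first
part of \eqref{eq:rate}.

For the second part, put $b_k=1+\ln(1/\varepsilon_k)$, so that
$b_{k+1}\ge b_k+\tau_k/4$. From $\tau_k\ge1/(11n^2)$ we get
$b_k\ge1+k/(44n^2)$. From $\ell_k\le2b_k$ we get $\tau_k\ge1/(11b_k^2)$. Hence
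$b_{k+1}^3\ge b_k^3+3/44$, and $b_k\ge(k/15)^{1/3}$.

Finally, consider the affine map
$\mathcal Z(Y)=\diag(Y,-\cM(X_*-Y))$, whose values have size $2n+m$. Since $X_*$
is the smallest solution, $\mathcal Z(Y)\succeq0$ holds exactly for $Y=0$. The
matrices $Y_\eta=X_*-X^\eta$ satisfy $0\preceq Y_\eta\preceq Y_1$ and
$\mathcal Z(Y_\eta)\succeq-\eta I$ for $0<\eta\le1$. Sturm's bound gives
\[
\|Y_\eta\|\le\|\mathcal Z(Y_\eta)-\mathcal Z(0)\|
=O\bigl(\eta^{2^{-(2n+m)}}\bigr),
\]
and the last assertion follows from \eqref{eq:rate}.
\end{proof}

Because $R_X$ decreases as $X$ increases, regular feasibility is equivalent to
$R_{X_*}\succ0$. The hypotheses of the next result are therefore those of
\cite[Remark~4.6]{AR}.

\begin{proposition}
\label{prop:quadratic}
In addition to Assumption~\ref{ass:standing}, suppose that $R_{X_*}\succ0$ and
that $\Phi_*=R_{X_*}^{-1}\mathcal G(X_*)^\top$ is stabilizing. Use either
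$t_k=1$ throughout or the step sizes \eqref{eq:safeguard}. Then there is $c>0$
such that, for all large $k$, we have $t_k=1$ and
$\|X_*-X_{k+1}\|\le c\|X_*-X_k\|^2$.
\end{proposition}

\begin{proof}
Since $\rank\cM(X_*)\le m$ and $R_{X_*}\succ0$, the kernel of $\cM(X_*)$ is
$\im V_{\Phi_*}$. Hence $X_{\Phi_*}=X_*$, and $\ker\sM(X_*)=\im V_{\Psi_*}$ for
the corresponding Cayley feedback $\Psi_*$. This kernel contains no nonzero
vector $(0,u)$. It follows that $\sR_{X_*}\succ0$,
$\Psi_*=\sR_{X_*}^{-1}\sG_{X_*}^\top$, and $\cR(X_*)=0$.

For both choices of step sizes, $E_k=X_*-X_k$ tends to zero. As
$\sR_{X_k}\succeq\sR_{X_*}$, we have
$\Psi_{k+1}=\sR_{X_k}^{-1}\sG_{X_k}^\top=\Psi_*+O(\|E_k\|)$. By
\eqref{eq:square},
\[
\sN(X_*-X_{\Phi_{k+1}})[V_{\Psi_{k+1}}]=\sM(X_*)[V_{\Psi_{k+1}}]
=-\sR_{X_*}[\Psi_{k+1}-\Psi_*].
\]
The operators $Y\mapsto\sN(Y)[V_{\Psi_{k+1}}]$ converge to an invertible one, so
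$\|X_*-X_{\Phi_{k+1}}\|=O(\|E_k\|^2)$.

It remains to show that \eqref{eq:safeguard} eventually selects $t_k=1$.
Inequality \eqref{eq:oracle} with $\Phi=\Phi_*$ gives
$\|E_k\|=O(\varepsilon_k)$. By Lemmas~\ref{lem:feedbacks} and~\ref{lem:schur},
$0\preceq\cR(X_{\Phi_{k+1}})\preceq X_*-X_{\Phi_{k+1}}$. The tested residual is
thus $O(\varepsilon_k^2)$, whereas $\varepsilon_{k+1}\ge\varepsilon_k/2$.
\end{proof}

\section{Cayley--Newton algorithm}
\label{sec:algorithm}

For the system \eqref{eq:system}, the method consists of four steps.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
\item Pass to the observable part. Choose $K\succ0$ and take the feedback
$-(I+KD)^{-1}KCV_{\rm o}$.

\item Optionally, apply the loop transformation of \cite[Section~3.1]{AR}, which
keeps the solution set and turns this feedback into the zero feedback, and then
any number of deflation steps. Call the resulting KYP inequality the
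\emph{working problem}, and call its feedback $\Phi_0$.

\item Choose $s>0$ outside the spectrum of the drift matrix of the working
problem. Compute $X_0=X_{\Phi_0}$ and run \eqref{eq:iteration}, either with
$t_k=1$ throughout or with the step sizes \eqref{eq:safeguard}.

\item Return $\iota(X_k)$, where $\iota$ is the composition of
$Z\mapsto V_{\rm o}ZV_{\rm o}^\top$ with the maps
$Z\mapsto X_{\rm p}+VZV^\top$ of the deflation steps.
\end{enumerate}

If the working problem has no states, then every $X_k$ is the empty matrix and
no iteration is needed.

\begin{theorem}
\label{thm:main}
Suppose that the available storage of \eqref{eq:system} is finite on $\R^n$, and
write $H_{\rm a}(x)=\frac12x^\top X_-x$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The algorithm is well defined for both choices of step sizes. Each
iteration solves one stochastic Lyapunov equation with exponentially
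mean-square stable coefficients, and
\[
\iota(X_0)\preceq\iota(X_1)\preceq\cdots\preceq X_-,\qquad
\iota(X_k)\longrightarrow X_-.
\]

\item With the safeguarded step sizes, $\|X_--\iota(X_k)\|=O(\theta^k)$ for some
$\theta<1$ that depends only on $n$ and $m$. Moreover, let $X_*$, $X^\eta$, and
$\eta_0$ be as in Theorem~\ref{thm:rate} for the working problem, and let
$0<\eta<\eta_0$. Then
\[
\|X_--\iota(X_k)\|\le2\|X_*-X^\eta\|
\quad\text{for}\quad
k\ge\min\Bigl\{44n^2\ln\frac{\eta_0}\eta,\
15\Bigl(1+\ln\frac{\eta_0}\eta\Bigr)^3\Bigr\}.
\]

\item If the working problem is regularly feasible and the Riccati feedback
$R_{X_*}^{-1}\mathcal G(X_*)^\top$ is stabilizing, then the convergence is
quadratic for both choices of step sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:observable}, the observable part is observable and has
finite available storage. Propositions~\ref{prop:storage}
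and~\ref{prop:deflation} then show that $\Phi_0$ is stabilizing, that the working
problem has a smallest positive semidefinite solution $Z_-\succ0$, and that
$\iota(Z_-)=X_-$. This settles the case without states. Otherwise,
Assumption~\ref{ass:standing} holds for the working problem.

Its smallest solution satisfies $X_*\preceq Z_-$. As in
\cite[Theorem~4.5]{AR}, the matrix $Z_--\delta(Z_--X_*)$ is a positive definite
solution for small $\delta>0$. It therefore lies above $Z_-$, which forces
$X_*=Z_-$. Hence
\[
X_--\iota(X_k)=V(X_*-X_k)V^\top
\]
for a matrix $V$ with orthonormal columns. Steps~1 and~2 increase neither $n$
nor $2n+m$, and $\eta_k=\eta_0\varepsilon_k$. Also, $X_*-X^\eta$ is nondecreasing
in $\eta$. The three assertions now follow from Theorem~\ref{thm:convergence},
Theorem~\ref{thm:rate}, and Proposition~\ref{prop:quadratic}.
\end{proof}

Deflation thus affects only the speed of the method. If it is carried out
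completely, part~(iii) covers every case in which \cite[Remark~4.6]{AR} gives
quadratic convergence.

\section{Low-rank form of a step}
\label{sec:lowrank}

The Cayley coefficients are needed only in the analysis. Put
$U=[\Xi^\top\ \ I]^\top$, the second block column of $T$. Then
$\sR_X=-\cM(X)[U]$. Define the $m\times n$ matrix
\[
\Lambda(X,\Phi)=\sR_X^\dagger U^\top\cM(X)V_\Phi.
\]
For corresponding stabilizing feedbacks, \eqref{eq:z} gives
$TV_\Psi=V_\Phi Z_\Phi$ with $Z_\Phi=\sqrt{2s}\,(sI-A-B\Phi)^{-1}$. With
$\Lambda_k=\Lambda(X_k,\Phi_k)$, the first line of \eqref{eq:iteration} becomes
\[
\Psi_{k+1}-\Psi_k=\Lambda_kZ_{\Phi_k},\qquad
TV_{\Psi_{k+1}}=(V_{\Phi_k}+U\Lambda_k)Z_{\Phi_k}.
\]
The range of the last matrix is the graph of $\Phi_{k+1}$. Hence
$I+\Xi\Lambda_k$ is invertible, and
\begin{equation}
\label{eq:update}
\Phi_{k+1}=(\Phi_k+\Lambda_k)(I+\Xi\Lambda_k)^{-1}
=\Phi_k+(I-\Phi_k\Xi)(I+\Lambda_k\Xi)^{-1}\Lambda_k.
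\end{equation}
The last inverse has size $m\times m$, and $\Xi$ is computed once. By
\eqref{eq:square}, the residual tested in \eqref{eq:safeguard} has the form
\[
\cR(X_\Phi)=\sR_{X_\Phi}\bigl[\Lambda(X_\Phi,\Phi)Z_\Phi\bigr].
\]
It has rank at most $m$, and its factor costs $m$ shifted linear solves.

The only large matrix equation is \eqref{eq:lyapunov}, which is the equation
treated by low-rank methods in \cite[Section~6]{AR}. Without deflation, its
constant term
$Q_\Phi=-C^\top\Phi-\Phi^\top C-\Phi^\top(D+D^\top)\Phi$ has rank at most $2m$.
For an observable system one can take $V_{\rm o}=I$, so sparse coefficients are
retained. For an unobservable system, Step~1 need not preserve sparsity.

\section{A passive system without regular feasibility}
\label{sec:example}

Let $n=2$, $m=q=1$, and
\[
A=\begin{bmatrix}-1&1\\-1&0\end{bmatrix},\qquad
B=C^\top=\begin{bmatrix}1\\1\end{bmatrix},\qquad
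A_1=0,\qquad B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=\frac12.
\]
The rows $C$ and $CA=[-2\ \ 1]$ are independent, so the system is observable.
Since $D+D^\top=1$, there is nothing to deflate. For real $e$,
\begin{equation}
\label{eq:example}
\cM(\diag(1-e,1))[x,u]=-2x_1^2-2e\,x_1(-x_1+x_2+u).
\end{equation}
Thus $X=I$ is a solution, and It\^o's formula gives
$H_{\rm a}(x)\le\frac12\|x\|^2$.

Take $K=2$, $s=1$, and full steps. Then $\Phi_0=[-1\ \ {-1}]$ and
$\Xi=\frac13[2\ \ 1]^\top$. Suppose that $\Phi_k=[1-g_k\ \ {-1}]$ with $g_k>0$,
as is the case for $k=0$ with $g_0=2$. The form \eqref{eq:example} vanishes on
the graph of $\Phi_k$ for $e=1/g_k$, so $X_k=\diag(1-1/g_k,1)$. It follows that
\[
\sR_{X_k}=\tfrac89(1+1/g_k),\qquad
\Lambda_k=[-\tfrac34\ \ 0],\qquad
1+\Lambda_k\Xi=\tfrac12,\qquad
1-\Phi_k\Xi=\tfrac23(1+g_k).
\]
By \eqref{eq:update}, $\Phi_{k+1}$ has the same form with $g_{k+1}=2g_k+1$.
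Therefore
\[
X_k=\diag\Bigl(1-\frac1{3\cdot2^k-1},\ 1\Bigr),\qquad
\Phi_k=[\,2-3\cdot2^k\ \ \ {-1}\,],
\]
and $X_*=X_-=I$. Since $\|\cR(X_k)\|\le\|I-X_k\|\le2^{-k}\le\varepsilon_k$, the
safeguard with $\gamma\ge1$ accepts every full step.

Every solution satisfies $X\succeq I$ and $R_X=1-X_{22}\ge0$, hence $R_X=0$. So
regular feasibility fails. At the initial matrix, which is also the initial
matrix of \cite{AR} for $K=2$, we have $R_{X_0}=0$ and
$\mathcal G(X_0)=[-\frac12\ \ 0]^\top$. No feedback solves
$R_{X_0}\Phi=\mathcal G(X_0)^\top$, and the Newton step of \cite{AR} is
undefined. At the limit,
\[
\mathcal H(I)+\mathcal G(I)R_I^\dagger\mathcal G(I)^\top=\diag(-2,0)\ne0,
\]
so $X_-$ does not solve the generalized Riccati equation either. The example
also shows that the feedbacks in Theorem~\ref{thm:main} can be unbounded, and
that its linear convergence cannot be upgraded to superlinear convergence
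without further hypotheses.

\section{Conclusions}

Whenever the available storage of \eqref{eq:system} is finite, it is the
monotone limit of a Newton iteration whose steps are stable stochastic Lyapunov
equations. Observability, regular feasibility, and regularization are not
needed, and deflation is optional. A safeguard on the step size makes the
convergence R-linear in all cases and keeps it quadratic when the limit is
regular and stabilizing.

The constants in the rate are worst-case values, and we do not claim that they
are sharp. We have not determined whether full steps alone always converge
linearly. The effect of inexact Lyapunov solves on singular problems also
remains to be studied.

\end{document}
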